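\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\brho}{\bar{\rho}}
\newcommand{\hx}{\hat{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf A Short Proof for Stochastic Weakly Convex Optimization\\ Under Heavy-Tailed Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu, Xu and Ji proved that projected stochastic subgradient descent (SsGD) converges with high probability on weakly convex objectives when the gradient noise is sub-Weibull. Their proof imports two concentration theorems, one of them a self-normalized Freedman inequality for sub-Weibull martingales, and treats three ranges of the tail parameter separately. We give a self-contained proof of about one page. It is the classical in-expectation argument, with the bias--variance identity replaced by an inequality for $q$-th powers that follows from Taylor's formula. It uses no martingale concentration theorem, truncation, stopping time, union bound or case distinction. The resulting bound is no larger than the original one term by term, numerical constants included, and the term containing $\log(T/\delta)^{\theta-1}$ disappears. A second short induction gives the rates of the same paper for clipped SsGD under noise with a bounded $p$-th central moment ($p$-BCM).
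\end{abstract}

\section{Introduction}
We study the problem
\begin{align}\label{eq:problem}
\min_{x\in\X}f(x),\qquad f(x)\triangleq\E_\zeta[f(x,\zeta)],
\end{align}
where $\X\subseteq\R^d$ is closed, convex and possibly unbounded. The objective is \emph{$\rho$-weakly convex}, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex, so it need not be smooth or convex. \citet{DD18} showed by a short computation that projected stochastic subgradient descent (SsGD) drives the gradient of the Moreau envelope of $f$ to zero in expectation.

Guarantees for a single run depend on the tails of the gradient noise. A random vector $Z$ is \emph{$\sigma$-sub-Weibull$(\theta)$}, with $\theta\ge1/2$, if
\begin{align}\label{eq:subweibull}
\E\exp\big\{(\|Z\|/\sigma)^{1/\theta}\big\}\le2 .
\end{align}
The main theorem of \citet[Theorem 1]{ZXJ25} is a high-probability bound for SsGD under such noise. Its proof sums a descent inequality and then estimates the linear and quadratic noise terms separately. The linear term is the difficult one: its coefficients depend on the trajectory, and for $\theta>1$ it may have no moment generating function. It is controlled by the sub-Weibull Freedman inequality of \citet{MDB24}, which brings with it three ranges of $\theta$ and a factor $\log(T/\delta)^{\theta-1}$. Here $T$ is the number of iterations and $\delta$ is the failure probability. This leads to our main question.

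\begin{center}
\textit{Q1: Can the sub-Weibull theorem be proved, with no loss, as directly as the in-expectation bound?}
\end{center}

The second noise model of \citet{ZXJ25} asks only for a bounded $p$-th central moment ($p$-BCM):
\begin{align}\label{eq:pbcm}
\E Z=0,\qquad \E\|Z\|^p\le\sigma^p\quad\text{for some }p\in(1,2].
\end{align}
In this model the stochastic subgradients are clipped. The original analysis separates the bias of the clipped vector from its fluctuation and applies Freedman's inequality twice.

\begin{center}
\textit{Q2: Does the same approach shorten the analysis of clipped SsGD?}
\end{center}

We answer both questions affirmatively. Our contributions are the following.
\begin{itemize}
\item We give an \textbf{elementary proof of the sub-Weibull theorem for all $\theta\ge1/2$ at once}. We leave the square in the descent inequality unexpanded, so that the linear and quadratic noise terms stay together. One Taylor estimate then shows that each iteration increases the $L^q$ norm of a nonnegative potential by at most a multiple of $\eta_t^2$, where $\eta_t$ is the step-size. Markov's inequality finishes the proof. The result implies the explicit version of the original theorem, and it shows that the term containing $\log(T/\delta)^{\theta-1}$ is unnecessary.
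\item We derive the \textbf{high-probability and in-expectation rates of clipped SsGD from one exponential moment bound} on the same potential, for known and unknown horizons and every batch size.
\end{itemize}

\section{Related work}
\subsection{Stochastic gradient methods under the sub-Weibull noises}
\citet{MDB24} proved their Freedman-type inequality by truncating moment generating functions, and applied it to smooth non-convex SGD. \citet{LL22} relaxed the gradient bound needed there, and \citet{EP24} treated non-smooth convex problems. \citet{ZXJ25} reached weakly convex objectives by combining that inequality with a tail bound for sums of sub-Weibull variables \citep{VGNA20}. Theirs is the only earlier proof of the theorem that we know. A later conference paper \citep{ZXWJ26} also announces a sub-Weibull guarantee. We have not compared with its full text, and all theorem numbers and constants quoted below refer to the July 2025 preprint. Recent analyses of smooth problems under heavier tails likewise rely on concentration theorems, of Freedman type in \citet{TIK26} and of Fuk--Nagaev type in \citet{Wu26}.

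Our method has several precedents. The closest is \citet{Bach14}, who treated convex problems with almost surely bounded stochastic gradients. He added the accumulated progress to the squared distance from a minimizer, bounded every moment of this nonnegative quantity, and deduced tail bounds. We follow that plan with the Moreau envelope. \citet{Wu26} also uses the objective gap plus the accumulated squared gradients, within a stopping argument. Step-by-step inductions on moment generating functions appear in \citet{HLPR19}, \citet{LNNEN23} and \citet{MDB24}. These inductions do not apply directly when $\theta>1/2$, because the squared noise may then have no exponential moment.

Expanding a function of the norm to second order along a martingale increment is a classical device; see \citet{Pin94}. A one-step moment inequality of this kind is due to \citet{Rio09}, and \citet{LLSW25} apply a vector version to SGD. Rio's inequality would lose a factor $\log(1/\delta)$ in our problem. What we add is a short estimate without this loss (Lemma~\ref{lem:moment}), and the observation that the computation of \citet{DD18} has exactly the form needed to iterate it.

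\subsection{Clipped methods under the \textit{p}-BCM noises}
\citet{ZKV20} analyzed clipped SGD in expectation under \eqref{eq:pbcm}. High-probability analyses such as \citet{CM21} and \citet{LZ23} split the clipping error into a biased part and a centered part, and \citet{ZXJ25} carried this approach over to weakly convex objectives. \citet{NEN23} replaced black-box concentration by a direct induction on exponential moments, as we do. For mini-batches we use the standard smoothness argument for inequalities of the type of \citet{vBE65}, applied to the Huber function. Our aim for clipping is only to shorten the proof of the existing rates. A better in-expectation complexity, with a differently tuned threshold, is reported by \citet{TPKO26}.

\section{Preliminaries}
\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{Proj}_\X$ for the projection onto $\X$. For a real random variable $W$, let $\|W\|_{L^q}\triangleq(\E|W|^q)^{1/q}$. The $\sigma$-field generated by the samples of the first $t$ iterations is $\F_t$, and $\E_t[\cdot]\triangleq\E[\cdot\,|\,\F_{t-1}]$.

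The function $f$ is proper and closed, $\X\subseteq\mathrm{int}(\mathrm{dom}f)$, and $\partial f$ is the Fr\'echet sub-differential. For $\brho>\rho$, the Moreau envelope is
\begin{align}\label{eq:envelope}
f_{1/\brho}(x)\triangleq\min_{y\in\X}\Big\{f(y)+\frac{\brho}{2}\|y-x\|^2\Big\}.
\end{align}
The function in braces is $(\brho-\rho)$-strongly convex, and we denote its minimizer over $\X$ by $\hx$. We use two standard facts about $\rho$-weakly convex functions \citep[see][(1.3) and (2.1)]{DD18}. The first is that $\nabla f_{1/\brho}(x)=\brho(x-\hx)$; the norm of this vector is the usual measure of stationarity for \eqref{eq:problem}. The second is the subgradient inequality
\begin{align}\label{eq:subgrad}
f(y)\ge f(x)+\ip{g}{y-x}-\frac\rho2\|y-x\|^2\qquad(x,y\in\X,\ g\in\partial f(x)).
\end{align}

Our assumptions are those used by \citet{ZXJ25}. In them, $g(x,\zeta)$ denotes the stochastic subgradient, and conditions involving $x$ hold for every $x\in\X$.
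\begin{assumption}\label{as:weak}
$f$ is $\rho$-weakly convex for some $\rho>0$.
\end{assumption}
\begin{assumption}\label{as:lower}
$f^*\triangleq\inf_{\X}f$ is finite.
\end{assumption}
\begin{assumption}\label{as:lip}
There is $G>0$ such that all elements of $\partial f(x)$ have norm at most $G$.
\end{assumption}
\begin{assumption}\label{as:unbiased}
$\E_\zeta[g(x,\zeta)]\in\partial f(x)$.
\end{assumption}
\begin{assumption}\label{as:weibull}
The noise $g(x,\zeta)-\E_\zeta[g(x,\zeta)]$ satisfies \eqref{eq:subweibull}, with $\theta\ge1/2$.
\end{assumption}
\begin{assumption}\label{as:pbcm}
The noise $g(x,\zeta)-\E_\zeta[g(x,\zeta)]$ satisfies \eqref{eq:pbcm}.
\end{assumption}
The value $\sigma=0$ means that there is no noise. All samples are independent. The starting point, step-sizes and clipping levels are deterministic. We write $\Delta_t\triangleq f_{1/\brho}(x_t)-f^*\ge0$.

\section{Main results}
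Section~\ref{sec:weibull} contains the main theorem, and Section~\ref{sec:clip} treats clipping. The complete proof of the main theorem consists of Appendices~\ref{app:lemmas} and~\ref{app:main}.

\subsection{SsGD under the sub-Weibull noises}\label{sec:weibull}

\begin{algorithm}[h]
\caption{Projected SsGD}\label{alg:ssgd}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_1\in\X$ and step-sizes $\eta_t>0$
\FOR{$t=1,\dots,T$}
\STATE Draw $\zeta_t$ and set $g_t=g(x_t,\zeta_t)$
\STATE $x_{t+1}=\mathrm{Proj}_\X(x_t-\eta_tg_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:weak}--\ref{as:weibull} hold, and run Algorithm~\ref{alg:ssgd} with arbitrary positive step-sizes. Let $\brho>\rho$, $\delta\in(0,1)$ and $q=\lceil\log_2(1/\delta)\rceil$. With probability at least $1-\delta$,
\begin{align}\label{eq:main}
\sum_{t=1}^T\eta_t\|\nabla f_{1/\brho}(x_t)\|^2\le\frac{\brho}{\brho-\rho}\Big(2\Delta_1+\brho\big(G^2+6(2\theta q)^{2\theta}\sigma^2\big)\sum_{t=1}^T\eta_t^2\Big).
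\end{align}
In particular, for $\brho=3\rho$, with probability at least $1-\delta$,
\begin{align}\label{eq:main3}
\sum_{t=1}^T\frac{\eta_t}{\sum_{i=1}^T\eta_i}\|\nabla f_{1/3\rho}(x_t)\|^2\le\frac{3\Delta_1+\rho V\sum_{t=1}^T\eta_t^2}{\sum_{t=1}^T\eta_t},
\qquad V\triangleq\frac92G^2+27\big(3\theta\log(2/\delta)\big)^{2\theta}\sigma^2 .
\end{align}
\end{theorem}

To see that nothing is lost, we compare with Theorem~7 of \citet{ZXJ25}, which is their Theorem~1 with the constants written out. Put $L=\log(4/\delta)$. Their bound is \eqref{eq:main3} with the numerator replaced by
\[
3\Delta_1+\rho\big(9G^2+C_\theta\sigma^2\big)\sum_{t=1}^T\eta_t^2+A_\theta L\max_{t\le T}\eta_t ,
\]
where $A_\theta$ and $C_\theta$ are as follows. The last column bounds the coefficient of $\sigma^2$ in our $V$.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Range & $A_\theta$ & $C_\theta$ & Theorem~\ref{thm:main}\\
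\midrule
$\theta=\frac12$ & $36\sigma^2$ & $98L$ & $41L$\\[2pt]
$\frac12<\theta\le1$ & $\max\{2130\sigma^2,\,72G\sigma\}$ & $2130L^{2\theta}$ & $243L^{2\theta}$\\[2pt]
$\theta>1$ & $\max\{15\cdot2^{3\theta+1}\Gamma(3\theta+1)\sigma^2,\,36G\sigma\log(8T/\delta)^{\theta-1}\}$ & $18(11\theta L)^{2\theta}$ & $27(3\theta L)^{2\theta}$\\
\bottomrule
\end{tabular}
\end{center}
In each row our coefficient is smaller than $C_\theta$, and \eqref{eq:main3} has no term corresponding to $A_\theta$. Hence Theorem~\ref{thm:main} implies all three cases of the original theorem. The two usual step-size rules give the following rates.

\begin{corollary}\label{cor:anytime}
In Theorem~\ref{thm:main}, take $\brho=3\rho$ and $\eta_t=\gamma/\sqrt t$ with $\gamma>0$. With probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\|\nabla f_{1/3\rho}(x_t)\|^2\le\frac{3\Delta_1/\gamma+\gamma\rho V\log(eT)}{\sqrt T}.
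\]
\end{corollary}

\begin{corollary}\label{cor:fixed}
In Theorem~\ref{thm:main}, take $\brho=3\rho$, suppose that $\Delta_1>0$, and let $\eta_t\equiv\sqrt{3\Delta_1/(\rho VT)}$. With probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\|\nabla f_{1/3\rho}(x_t)\|^2\le2\sqrt{\frac{3\rho\Delta_1V}{T}} .
\]
\end{corollary}

After their Corollary~2, \citet{ZXJ25} raise the possibility that a dependence on $\log(T/\delta)$ is forced by the noise when $\theta>1$. Since $V$ does not depend on $T$, this is not the case.

\subsubsection{Proof Sketch}
Let $\partial_t\triangleq\E_\zeta[g(x_t,\zeta)]\in\partial f(x_t)$ and $\xi_t\triangleq g_t-\partial_t$. Write $v_t\triangleq\nabla f_{1/\brho}(x_t)$ and $\kappa\triangleq1-\rho/\brho$. We follow the nonnegative potential
\[
W_t\triangleq\Delta_t+\kappa\sum_{i<t}\eta_i\|v_i\|^2 .
\]
It starts at $W_1=\Delta_1$, and $W_{T+1}/\kappa$ dominates the sum that we want to bound. The first lemma is the computation of \citet{DD18}, stopped before the noise is taken out of the square.

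\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:weak}--\ref{as:unbiased} hold, let $x_1\in\X$, and let $x_{t+1}=\mathrm{Proj}_\X(x_t-\eta_tg_t)$ for arbitrary vectors $g_t$. Set
\[
u_t\triangleq f(\hx_t)-f^*+\kappa\sum_{i\le t}\eta_i\|v_i\|^2\ge0,\qquad a_t\triangleq x_t-\hx_t-\eta_t\partial_t .
\]
Then $\ip{v_t}{\partial_t}\ge\kappa\|v_t\|^2$, and
\begin{align}\label{eq:step}
W_{t+1}\le u_t+\frac{\brho}{2}\|a_t-\eta_t\xi_t\|^2,\qquad u_t+\frac{\brho}{2}\|a_t\|^2\le W_t+\frac{\brho}{2}G^2\eta_t^2 .
\end{align}
\end{lemma}

Both $u_t$ and $a_t$ are determined before the $t$-th sample is drawn. The in-expectation proof now applies the identity $\E[u+\|a+Z\|^2]=u+\|a\|^2+\E\|Z\|^2$, valid for centered $Z$. We apply the following counterpart for $q$-th powers instead.

\begin{lemma}\label{lem:moment}
Let $Z$ be a centered $s$-sub-Weibull$(\theta)$ vector in $\R^d$, with $\theta\ge1/2$. For every $u\ge0$, $a\in\R^d$ and integer $q\ge1$,
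\[
\E\big[(u+\|a+Z\|^2)^q\big]\le\big(u+\|a\|^2+6(2\theta q)^{2\theta}s^2\big)^q .
\]
\end{lemma}

The two lemmas show that $\|W_t\|_{L^q}$ grows by at most $\frac{\brho}{2}(G^2+6(2\theta q)^{2\theta}\sigma^2)\eta_t^2$ in step $t$. Theorem~\ref{thm:main} follows by summing and applying Markov's inequality.

The exponent $2\theta$ in Lemma~\ref{lem:moment} is what preserves the full strength of the theorem. Rio's inequality gives the increment $(2q-1)(\E\|Z\|^{2q})^{1/q}$, which can be of order $q^{2\theta+1}s^2$ for fixed $\theta$. We save the factor $q$ by using the Cauchy--Schwarz inequality to factor the Taylor remainder into a deterministic part and a part that depends only on $Z$. The second part is bounded directly by \eqref{eq:subweibull}.

\subsection{Clipped-SsGD under the \textit{p}-BCM noises}\label{sec:clip}
Let $\Pi$ be the projection onto the closed unit ball, so that clipping a vector $g$ at level $\lambda$ gives $\lambda\Pi(g/\lambda)$.

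\begin{algorithm}[h]
\caption{Projected clipped-SsGD}\label{alg:clip}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_1\in\X$, batch size $B\ge1$, step-sizes $\eta_t>0$ and clipping levels $\lambda_t>0$
\FOR{$t=1,\dots,T$}
\STATE Draw $\zeta_{1,t},\dots,\zeta_{B,t}$ and set $\widetilde g_t=\frac1B\sum_{i=1}^Bg(x_t,\zeta_{i,t})$
\STATE $g_t=\lambda_t\Pi(\widetilde g_t/\lambda_t)$
\STATE $x_{t+1}=\mathrm{Proj}_\X(x_t-\eta_tg_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:clip}
Let Assumptions~\ref{as:weak}--\ref{as:unbiased} and~\ref{as:pbcm} hold, and let $\brho=2\rho$ and $\eta_0>0$. Run Algorithm~\ref{alg:clip} with $\lambda_t\ge2G$ and $\eta_t\lambda_t\le\eta_0$. Define
\[
R\triangleq2G\eta_0+\rho\eta_0^2,\qquad K\triangleq\Delta_1+\rho G^2\sum_{t=1}^T\eta_t^2+20RB^{1-p}\sum_{t=1}^T(\sigma/\lambda_t)^p .
\]
Then $\sum_{t=1}^T\eta_t\|\nabla f_{1/2\rho}(x_t)\|^2$ has expectation at most $2K$. For each $\delta\in(0,1)$, it is at most $2K+8R\log(1/\delta)$ with probability at least $1-\delta$.
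\end{theorem}

\begin{corollary}\label{cor:clip}
Let $(n_t,\ell)=(t,\log(eT))$ for an unknown horizon, or $(n_t,\ell)=(T,1)$ for a fixed horizon. In Theorem~\ref{thm:clip}, take $\lambda_t=\max\{2G,\lambda n_t^{1/p}\}$ and $\eta_t=\eta_0\min\{1/\lambda_t,1/(G\sqrt{n_t})\}$, where $\lambda>0$. With probability at least $1-\delta$,
\begin{align*}
\frac1T\sum_{t=1}^T\|\nabla f_{1/2\rho}(x_t)\|^2
\le{}&\Big\{\frac{2\Delta_1}{\eta_0}+2\rho\eta_0\ell+(2G+\rho\eta_0)\big(40(\sigma/\lambda)^pB^{1-p}\ell+8\log(1/\delta)\big)\Big\}\\
&\cdot\max\Big\{\frac{\lambda}{T^{(p-1)/p}},\frac{2G}{\sqrt T}\Big\}.
\end{align*}
The same bound without the term $8\log(1/\delta)$ holds in expectation.
\end{corollary}

These four bounds are the rates of Theorems~2--5 of \citet{ZXJ25}, with one qualification. The first display of their Theorem~2 omits a term of order $\rho\eta_0\log(eT)$, which is present in the inequality that their proof establishes. We prove the version that includes this term. When $\lambda=\sigma$ and $B=1$, it is absorbed by the other terms.

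\subsubsection{Proof Sketch}
We keep the potential $W_t$ and Lemma~\ref{lem:step}. The increments are now bounded above, so we can use an exponential in place of the $q$-th power. After rescaling the clipping level to one, a single lemma accounts for the bias, the fluctuation and the mini-batch.

\begin{lemma}\label{lem:clip}
Let $z_1,\dots,z_B$ be independent centered random vectors with finite $p$-th moments, where $p\in(1,2]$. Let $\mu$ and $b$ be fixed vectors with $\|\mu\|\le1/2$ and $\|b\|\le1$. Put $z=\sum_iz_i$ and $y=\Pi(\mu+z)-\mu$. Then
\[
\E\exp\Big\{\frac{\ip by+\|y\|^2}{4}\Big\}\le\exp\Big\{5\sum_{i=1}^B\E\|z_i\|^p\Big\}.
\]
\end{lemma}

Iterating this estimate gives $\E e^{W_{T+1}/(4R)}\le e^{K/(4R)}$. Jensen's inequality then yields the bound in expectation, and Markov's inequality yields the bound with high probability.

\section{Conclusion}
The high-probability convergence of SsGD on weakly convex objectives under sub-Weibull noise follows from running the in-expectation proof in $L^q$, with $q$ of order $\log(1/\delta)$. The only additional ingredient is one second-order Taylor estimate. The argument covers every tail parameter at once, improves the constants, and removes the term involving $\log(T/\delta)$. Applying an exponential to the same potential recovers the rates for clipped SsGD under $p$-BCM noise.

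\begin{thebibliography}{99}\small

\bibitem[Bach(2014)]{Bach14}
F.~Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. \emph{Journal of Machine Learning Research}, 15:595--627, 2014.

\bibitem[Cutkosky and Mehta(2021)]{CM21}
A.~Cutkosky and H.~Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. In \emph{NeurIPS}, 2021.

\bibitem[Davis and Drusvyatskiy(2018)]{DD18}
D.~Davis and D.~Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988, 2018.

\bibitem[Eldowa and Paudice(2024)]{EP24}
K.~Eldowa and A.~Paudice. General tail bounds for non-smooth stochastic mirror descent. In \emph{AISTATS}, 2024.

\bibitem[Harvey et~al.(2019)]{HLPR19}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.

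\bibitem[Li et~al.(2025)]{LLSW25}
J.~Li, Z.~Lou, J.~Schmidt-Hieber, and W.~B. Wu. Statistical guarantees for high-dimensional stochastic gradient descent. arXiv:2510.12013, 2025.

\bibitem[Li and Liu(2022)]{LL22}
S.~Li and Y.~Liu. High probability guarantees for nonconvex stochastic gradient descent with heavy tails. In \emph{ICML}, 2022.

\bibitem[Liu et~al.(2023)]{LNNEN23}
Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen. High probability convergence of stochastic gradient methods. In \emph{ICML}, 2023.

\bibitem[Liu and Zhou(2023)]{LZ23}
Z.~Liu and Z.~Zhou. Stochastic nonsmooth convex optimization with heavy-tailed noises: High-probability bound, in-expectation rate and initial distance adaptation. arXiv:2303.12277, 2023.

\bibitem[Madden et~al.(2024)]{MDB24}
L.~Madden, E.~Dall'Anese, and S.~Becker. High probability convergence bounds for non-convex stochastic gradient descent with sub-Weibull noise. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2006.05610.

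\bibitem[Nguyen et~al.(2023)]{NEN23}
T.~D. Nguyen, A.~Ene, and H.~L. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tails. arXiv:2304.01119, 2023.

\bibitem[Pinelis(1994)]{Pin94}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22:1679--1706, 1994.

\bibitem[Rio(2009)]{Rio09}
E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability}, 22:146--163, 2009.

\bibitem[Tong et~al.(2026)]{TIK26}
Q.~Tong, M.~Ikeda, and R.~Kawasumi. High-probability guarantees for SGD under $\beta$-heavy-tailed gradient noise. arXiv:2609.32195, 2026.

\bibitem[Tyurin et~al.(2026)]{TPKO26}
A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

\bibitem[Vladimirova et~al.(2020)]{VGNA20}
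M.~Vladimirova, S.~Girard, H.~Nguyen, and J.~Arbel. Sub-Weibull distributions: Generalizing sub-Gaussian and sub-exponential properties to heavier tailed distributions. \emph{Stat}, 9:e318, 2020.

\bibitem[von Bahr and Esseen(1965)]{vBE65}
B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36:299--303, 1965.

\bibitem[Wu(2026)]{Wu26}
W.~B. Wu. Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.

\bibitem[Zhang et~al.(2020)]{ZKV20}
J.~Zhang, S.~P. Karimireddy, A.~Veit, S.~Kim, S.~Reddi, S.~Kumar, and S.~Sra. Why are adaptive methods good for attention models? In \emph{NeurIPS}, 2020.

\bibitem[Zhu et~al.(2025)]{ZXJ25}
T.~Zhu, Y.~Xu, and X.~Ji. Stochastic weakly convex optimization under heavy-tailed noises. arXiv:2507.13283, July 2025.

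\bibitem[Zhu et~al.(2026)]{ZXWJ26}
T.~Zhu, Y.~Xu, Q.~Wang, and X.~Ji. Stochastic gradient methods under heavy-tailed noises in weakly convex optimization. In \emph{ICML}, 2026.

\end{thebibliography}

\newpage
\appendix
\section{Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Let $r=\|x_t-\hx_t\|$. Strong convexity in \eqref{eq:envelope}, used at the feasible point $x_t$, and the subgradient inequality \eqref{eq:subgrad} give
\[
\frac{\brho}{2}r^2+\frac{\brho-\rho}{2}r^2\le f(x_t)-f(\hx_t)\le\ip{\partial_t}{x_t-\hx_t}+\frac\rho2r^2 .
\]
Since $v_t=\brho(x_t-\hx_t)$, this says that $\ip{v_t}{\partial_t}\ge\brho(\brho-\rho)r^2=\kappa\|v_t\|^2$.

Next take $y=\hx_t$ in the definition of $f_{1/\brho}(x_{t+1})$. The projection is nonexpansive and fixes $\hx_t$, so
\[
W_{t+1}\le u_t+\frac{\brho}{2}\|x_{t+1}-\hx_t\|^2\le u_t+\frac{\brho}{2}\|a_t-\eta_t\xi_t\|^2 .
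\]
Finally, $\Delta_t=f(\hx_t)-f^*+\frac{\brho}{2}r^2$, and expanding $\|a_t\|^2$ gives
\[
u_t+\frac{\brho}{2}\|a_t\|^2=W_t+\eta_t\big(\kappa\|v_t\|^2-\ip{v_t}{\partial_t}\big)+\frac{\brho}{2}\eta_t^2\|\partial_t\|^2\le W_t+\frac{\brho}{2}G^2\eta_t^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment}}
\begin{proof}
We may assume $s>0$. Put $w=u+\|a\|^2$, $c=2(2\theta q)^{2\theta}s^2$ and $Y=\|Z\|^2/c$. Because $2\theta\ge1$, we have $1+y^{2\theta}\le(1+y)^{2\theta}\le e^{2\theta y}$ for $y\ge0$. Choosing $y=(\|Z\|/s)^{1/\theta}/(2\theta q)$, for which $y^{2\theta}=2Y$, gives
\begin{align}\label{eq:Y}
\E\big[(1+2Y)^q\big]\le\E\exp\big\{(\|Z\|/s)^{1/\theta}\big\}\le2 .
\end{align}

Consider the quadratic $P(\tau)=u+\|a+\tau Z\|^2$ for $\tau\in[0,1]$. By the Cauchy--Schwarz inequality and $u\ge0$,
\[
P''=2cY,\qquad(P')^2\le4cYP,\qquad P\le\big(\sqrt w+\sqrt{cY}\big)^2\le(w+c)(1+Y).
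\]
The first two relations give $(P^q)''\le(4q(q-1)+2q)\,cYP^{q-1}\le4q^2cYP^{q-1}$. Taylor's formula and the third relation then yield
\begin{align}\label{eq:taylor}
P(1)^q\le w^q+2qw^{q-1}\ip aZ+2qc(w+c)^{q-1}\cdot qY(1+Y)^{q-1}.
\end{align}

We finish by using the tangent inequality $x^q+qx^{q-1}h\le(x+h)^q$, for $x,h\ge0$, twice. With $x=1+Y$ and $h=Y$, it gives $qY(1+Y)^{q-1}\le(1+2Y)^q-1$, which has mean at most $1$ by \eqref{eq:Y}. The linear term in \eqref{eq:taylor} has mean zero. Therefore
\[
\E\big[P(1)^q\big]\le w^q+2qc(w+c)^{q-1}\le(w+3c)^q ,
\]
where the last step uses $x=w+c$ and $h=2c$.
\end{proof}

\section{Projected SsGD under the sub-Weibull noises}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $M=\frac{\brho}{2}\big(G^2+6(2\theta q)^{2\theta}\sigma^2\big)$. Conditionally on $\F_{t-1}$, apply Lemma~\ref{lem:moment} with
\[
u=u_t,\qquad a=\sqrt{\brho/2}\,a_t,\qquad Z=-\sqrt{\brho/2}\,\eta_t\xi_t,\qquad s=\sqrt{\brho/2}\,\eta_t\sigma .
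\]
Together with \eqref{eq:step} and $W_{t+1}\ge0$, this gives $\E_t[W_{t+1}^q]\le(W_t+M\eta_t^2)^q$. Taking expectations and using the triangle inequality in $L^q$, we get $\|W_{t+1}\|_{L^q}\le\|W_t\|_{L^q}+M\eta_t^2$. Hence
\[
\|W_{T+1}\|_{L^q}\le\Delta_1+M\sum_{t=1}^T\eta_t^2 .
\]
By Markov's inequality, $W_{T+1}$ exceeds twice the right-hand side with probability at most $2^{-q}\le\delta$. Since $\kappa\sum_{t=1}^T\eta_t\|v_t\|^2\le W_{T+1}$, this proves \eqref{eq:main}. For \eqref{eq:main3}, set $\brho=3\rho$ and note that $q\le\log_2(2/\delta)\le\frac32\log(2/\delta)$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:anytime} and~\ref{cor:fixed}}
\begin{proof}
In both cases $\eta_t\ge\eta_T$, so \eqref{eq:main3} gives $\frac1T\sum_{t=1}^T\|v_t\|^2\le(3\Delta_1+\rho V\sum_{t=1}^T\eta_t^2)/(T\eta_T)$. Substitute the step-sizes, using $\sum_{t=1}^T1/t\le\log(eT)$ for Corollary~\ref{cor:anytime}.
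\end{proof}

\section{Projected clipped-SsGD under the \textit{p}-BCM noises}

\subsection{Proof of Lemma~\ref{lem:clip}}
\begin{proof}
Let $H$ be the Huber function: $H(x)=\|x\|^2/2$ if $\|x\|\le1$, and $H(x)=\|x\|-1/2$ otherwise. Its gradient is $\Pi$, and $\|\Pi(x+h)-\Pi(x)\|\le\min\{\|h\|,2\}\le2\|h\|^{p-1}$. Consequently
\[
H(x+h)\le H(x)+\ip{\Pi(x)}{h}+2\|h\|^p .
\]
Add the $z_i$ one at a time. The linear terms have mean zero, so $\E H(z)\le2\sum_i\E\|z_i\|^p$.

Since $\Pi(\mu)=\mu$, we have $\|y\|\le\min\{\|z\|,3/2\}$. Thus
\[
\|y\|^2\le\min\{\|z\|^2,\tfrac32\|z\|\}\le3H(z),\qquad
\|y-z\|=(\|\mu+z\|-1)_+\le(\|z\|-\tfrac12)_+\le H(z).
\]
The variable $X=(\ip by+\|y\|^2)/4$ satisfies $|X|\le\frac58\|y\|\le1$, and therefore
\[
e^X\le1+X+X^2\le1+\tfrac14\ip bz+\tfrac14\|y-z\|+\big(\tfrac14+\tfrac{25}{64}\big)\|y\|^2\le1+\tfrac14\ip bz+\tfrac52H(z).
\]
Taking expectations gives $\E e^X\le1+5\sum_i\E\|z_i\|^p$, which implies the claim.
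\end{proof}

\subsection{Proof of Theorem~\ref{thm:clip}}
\begin{proof}
Here $\kappa=1/2$, so the inequality $\ip{v_t}{\partial_t}\ge\kappa\|v_t\|^2$ of Lemma~\ref{lem:step} gives $\|v_t\|\le2G$. Also $2G\eta_t\le\lambda_t\eta_t\le\eta_0$. It follows that
\[
2\rho\|a_t\|\le\|v_t\|+2\rho\eta_tG\le2G+\rho\eta_0 .
\]
Hence the $\F_{t-1}$-measurable vector $b_t=-2\rho\eta_t\lambda_ta_t/R$ has norm at most $1$. Put $y_t=\xi_t/\lambda_t$. Expanding the square in \eqref{eq:step} and using $\rho\eta_t^2\lambda_t^2\le R$, we obtain
\[
W_{t+1}\le W_t+\rho G^2\eta_t^2+R\big(\ip{b_t}{y_t}+\|y_t\|^2\big).
\]
Conditionally on $\F_{t-1}$, apply Lemma~\ref{lem:clip} with $b=b_t$, $\mu=\partial_t/\lambda_t$ and $z_i=(g(x_t,\zeta_{i,t})-\partial_t)/(B\lambda_t)$. For these choices $y=y_t$ and $\sum_i\E_t\|z_i\|^p\le B^{1-p}(\sigma/\lambda_t)^p$, so
\[
\E_t\exp\Big\{\frac{W_{t+1}}{4R}\Big\}\le\exp\Big\{\frac{W_t+\rho G^2\eta_t^2+20RB^{1-p}(\sigma/\lambda_t)^p}{4R}\Big\}.
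\]
By induction, $\E e^{W_{T+1}/(4R)}\le e^{K/(4R)}$. Jensen's inequality gives $\E W_{T+1}\le K$. Markov's inequality gives $W_{T+1}\le K+4R\log(1/\delta)$ with probability at least $1-\delta$. Both claims now follow from $\sum_{t=1}^T\eta_t\|v_t\|^2\le2W_{T+1}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:clip}}
\begin{proof}
We have $G^2\eta_t^2\le\eta_0^2/n_t$, $(\sigma/\lambda_t)^p\le(\sigma/\lambda)^p/n_t$ and $\sum_{t=1}^T1/n_t\le\ell$. Hence
\[
K\le\Delta_1+\rho\eta_0^2\ell+20R(\sigma/\lambda)^pB^{1-p}\ell .
\]
Since $\eta_t\ge\eta_T$, it remains to divide the bounds of Theorem~\ref{thm:clip} by $T\eta_T$ and to note that
\[
\frac{\eta_0}{T\eta_T}=\max\Big\{\frac{2G}{T},\frac{\lambda}{T^{(p-1)/p}},\frac{G}{\sqrt T}\Big\}\le\max\Big\{\frac{\lambda}{T^{(p-1)/p}},\frac{2G}{\sqrt T}\Big\}.\qedhere
\]
\end{proof}

\end{document}
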